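\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand\re{\mathbb{R}}
\newcommand\cc{\mathcal{C}}
\newcommand\cf{\mathcal{F}}
\newcommand\cp{\mathcal{P}}
\newcommand\cy{\mathcal{Y}}
\newcommand\eps{\varepsilon}
\newcommand\rank{\operatorname{rank}}

\begin{document}
\title{The Critical Loop Gain of Fixed-Time Feedback Optimization\\ with Regularized Least-Squares Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang, Krstic, and Poveda studied plants for which the squared distance to every steady state $Pu$ is a fixed-time input-to-state stability Lyapunov function with a given linear gain. They showed that a gradient flow optimizes such plants in fixed time, without timescale separation, if a loop gain is less than one. We ask how large this loop gain can be. For an input penalty $\frac{\mu}{2}|u|^2$ and a positive definite quadratic state cost whose Hessian commutes with $PP^\top$, we give a variational formula for the exact threshold on $\mu$. Above it, one convex Lyapunov function certifies fixed-time stability for every plant in the class and every controller gain. Below it, any continuous first-order controller that solves the problem for frozen plant states has a periodic solution with some plant in the class. For least-squares costs and at least two states, the critical loop gain equals one if and only if $P$ is not onto, and it is explicit when $PP^\top$ is a multiple of the identity. Its supremum is $1.38005\ldots$, which is $\pi/2$ times the Goemans--Williamson constant.
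\end{abstract}

\section{Introduction}
Feedback optimization steers a plant to an optimal steady state by running an optimization algorithm on measurements of its state. The usual guarantees ask the algorithm to be much slower than the plant \cite{hauswirth,carnevale}. This is especially costly when the goal is fixed-time stability (FxTS), that is, convergence within a time bounded uniformly in the initial condition \cite{polyakov}. Fixed-time gradient flows \cite{garg} can be placed in a loop by means of singular perturbation theory \cite{tkpsp}, but slowing them down lengthens their settling time.

Small-gain arguments \cite{jmw} do not depend on the relative speed of the subsystems. Bianchi and D\"orfler \cite{bianchi} obtained a stability condition for feedback optimization that is independent of the time constant of the plant. Tang, Krstic, and Poveda \cite{tkp} obtained such a condition for FxTS, and extended it to time-varying costs and games in \cite{tkpj}. Their condition asks a loop gain to be less than one, which in practice means penalizing the input heavily. Small-gain conditions are known to be necessary when only the gains are given, see \cite{survey}. In \cite{tkp}, however, more is given. The plant is assumed to be fixed-time input-to-state stable (FxT ISS) about \emph{every} steady state, while the proof uses only the optimal one. We ask what the other steady states are worth. To our knowledge, neither this question nor the necessity of the condition in \cite{tkp} has been studied.

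Our main contribution is an exact answer for input penalties $\frac\mu2|u|^2$ and positive definite quadratic state costs whose Hessian commutes with $PP^\top$, where $P$ is the steady-state map. This includes regularized least squares with an arbitrary $P$. We identify a number $\mu^*$ such that the loop is FxTS for all plants of the class if $\mu>\mu^*$, and has a periodic solution for some plant if $\mu<\mu^*$. The first statement extends to convex costs whose Hessians satisfy the same upper bound and commutation condition. The second extends to every continuous controller $\dot u=g(x,u)$ that solves the problem when $x$ is frozen, so none of these controllers has a better threshold than the gradient flow. The two statements meet because the motions allowed to the plant are generated by a family of matrices that is closed under a transposition.

We then evaluate the threshold for least-squares costs and at least two states. The small-gain condition of \cite{tkp} turns out to be sharp if and only if $P$ is not onto. Otherwise it is conservative, by a factor that is always less than $1.38005\ldots$ and can be arbitrarily close to this number.

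Section \ref{sec_pre} describes the class of plants, and Section \ref{sec_main} establishes the threshold. Section \ref{sec_gain} evaluates it, and Section \ref{sec_con} lists what remains open. The oscillating plants are constructed in the Appendix.

\section{Preliminaries}\label{sec_pre}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $|x|_N^2=x^\top Nx$ for $N\succ0$. The upper right Dini derivative is $D^+$, and the convex conjugate of $E$ is $E^*$. A finite convex function $V$ is locally Lipschitz, and its directional derivative $V'(z;v)$ is sublinear in $v$ and at most $V(z+v)-V(z)$ \cite{rockafellar}. The letters $c,c_1,c_2$ denote positive constants, and $c$ may change from line to line.

\subsection{Fixed-time stability}
All vector fields are continuous, and stability statements refer to all solutions.
\begin{definition}
An equilibrium is \emph{FxTS} if it is Lyapunov stable and there is $T<\infty$ such that every maximal solution is defined on $[0,\infty)$ and equals the equilibrium on $[T,\infty)$.
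\end{definition}
By \cite[Lemma 1]{polyakov}, the origin is FxTS if a continuous function $V$ satisfies
\begin{equation}\label{lf}
c_1|z|^2\le V(z)\le c_2|z|^2,\qquad D^+V\le -c\,(V^{p'}+V^{q'})
\end{equation}
along solutions, for some $0<p'<1<q'$. We then call $V$ a FxTS Lyapunov function.

\subsection{Fixed-time ISS about every steady state}
Fix $\ell>0$ and a nonzero $P\in\re^{n\times m}$. Let $\cp(P,\ell)$ be the class of continuous plants $\dot x=f(x,u)$ that satisfy the following hypothesis, which is \cite[Assumption 2]{tkp}.
\begin{assumption}\label{as_plant}
We have $f(Pu,u)=0$ for all $u$, and there are $a,b>0$, $p\in(0,1)$, $q>1$ such that, for all $x,u,\hat u$,
\begin{equation}\label{iss}
|x-P\hat u|\ge\ell|u-\hat u|\ \Rightarrow\ 2(x-P\hat u)^\top f(x,u)\le-a|x-P\hat u|^{2p}-b|x-P\hat u|^{2q}.
\end{equation}
\end{assumption}
The constants $a,b,p,q$ may depend on the plant, so a statement about all of $\cp(P,\ell)$ involves no timescale separation. Taking $x=Pu$ in \eqref{iss} shows that the class is empty unless $\ell>\|P\|$, which we assume from now on. Define
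\[
B=P/\ell,\qquad M=(I-BB^\top)^{-1/2}\succeq I,\qquad h(e,v)=e^\top M^2v+|Me|\,|B^\top Mv|.
\]
The function $h$ is sublinear in $v$, and
\begin{equation}\label{radial}
h(e,-e)\le-(1-\|B\|)|e|^2 .
\end{equation}
\begin{definition}
A piecewise $\cc^1$ curve $e(\cdot)$ on a nondegenerate compact interval is \emph{admissible} if $h(e,\dot e)<0$ everywhere, for both one-sided derivatives. Equivalently, $\zeta=Me$ does not vanish and
\begin{equation}\label{length}
\tfrac{d}{dt}|\zeta|<-|B^\top\dot\zeta| .
\end{equation}
\end{definition}
For $C\in\re^{n\times n}$ with $\|C\|<1$, let $A_C=-(M+C)^{-1}M$. Let $\Sigma$ be the semigroup consisting of $I$ and all finite products of matrices $\exp(tA_C)$ with $t>0$ and $\|C\|<1$. The next lemma extracts what \eqref{iss} says when all values of $\hat u$ are used.

\begin{lemma}\label{lem_cone}
The following statements hold.
\begin{enumerate}
\item The set $\cy(e)=\{e+Pw:|e+Pw|\ge\ell|w|\}$ is compact, contains $Me$, and satisfies $\max_{y\in\cy(e)}y^\top v=h(e,v)$. If $f\in\cp(P,\ell)$ and $e=x-Pu\ne0$, then
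\begin{equation}\label{plant}
h(e,f(x,u))<0,\qquad 2e^\top Mf(x,u)\le-a|e|^{2p}-b|e|^{2q}.
\end{equation}
\item For $e\neq0$, we have $h(e,v)<0$ if and only if $v=\lambda A_Ce$ for some $\lambda>0$ and $\|C\|<1$.
\item The norm $|e|_M$ decreases strictly along admissible curves. If $e\ne0$ and $\Lambda\in\Sigma\setminus\{I\}$, an admissible curve leads from $e$ to $\Lambda e$. Every admissible curve from $e$ ends in the closure of $\Sigma e$.
\item If $\Lambda\in\Sigma$, then $\Lambda^\dagger:=M^{-1}\Lambda^\top M\in\Sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Put $\omega=\ell w$ and $N=(I-B^\top B)^{-1/2}$, so that $BN=MB$ and $I+BN^2B^\top=M^2$. Completing the square gives
\[
|e+B\omega|^2-|\omega|^2=|Me|^2-|N^{-1}(\omega-N^2B^\top e)|^2 .
\]
Hence $\cy(e)=\{M^2e+|Me|MB\nu:|\nu|\le1\}$, whose support function is $h(e,\cdot)$. Since $M^2-I=BB^\top M^2$, the vector $\omega=B^\top M(M+I)^{-1}Me$ satisfies $e+B\omega=Me$ and $|\omega|\le|Me|$. Thus $Me\in\cy(e)$. Finally, \eqref{iss} says that $2y^\top f\le-a|y|^{2p}-b|y|^{2q}$ for all $y\in\cy(e)$, and $0\notin\cy(e)$ when $e\ne0$. This gives \eqref{plant}.

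2) We have
\[
|M(v+\lambda e)|^2-|v|^2=|B^\top Mv|^2+2\lambda\,e^\top M^2v+\lambda^2|Me|^2 .
\]
This is negative for some $\lambda>0$ if and only if $h(e,v)<0$. It is negative for a given $\lambda$ if and only if $M(v+\lambda e)=-Cv$ for some $\|C\|<1$, that is, $v=\lambda A_Ce$. We may take $\lambda=-e^\top M^2v/|Me|^2$ and $C=-M(v+\lambda e)v^\top/|v|^2$, which are continuous in $(e,v)$.

3) The first claim follows from $e^\top M\dot e\le h(e,\dot e)$, and the second from item 2. By the proof of item 2, an admissible curve solves $\dot e=\lambda(t)A_{C(t)}e$ with piecewise continuous coefficients. Approximating them by step functions gives the third claim.

4) The identity $M^{-1}A_C^\top M=A_{C^\top}$ shows that $\Lambda^\dagger$ is obtained by reversing the order of the factors of $\Lambda$ and transposing each $C$.
\end{proof}

\section{Main Results}\label{sec_main}
\subsection{Analysis}
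We wish to minimize $\phi(x)+\frac\mu2|u|^2+b_2^\top u$ subject to $x=Pu$, where $\mu>0$. The controller of \cite{tkp}, with an added gain $k>0$, is
\begin{equation}\label{ctrl}
\dot u=-k\frac{\cf}{|\cf|^{\xi_1}}-k\frac{\cf}{|\cf|^{\xi_2}},\qquad \cf(x,u)=P^\top\nabla\phi(x)+\mu u+b_2,
\end{equation}
where $\xi_1\in(0,1)$, $\xi_2<0$, and $\dot u=0$ if $\cf=0$. We write $\cf=\mu(u-\bar u(x))$, so that $\bar u(x)$ is the input to which \eqref{ctrl} converges when $x$ is frozen.

For quadratic costs with state and input Hessians $Q_1,Q_2\succ0$, and $k=1$, it is proved in \cite[Theorem 3]{tkp} that the optimal steady state is FxTS for every $f\in\cp(P,\ell)$ if the \emph{loop gain} satisfies
\begin{equation}\label{sg}
\ell\,\|P\|\,\|Q_1\|/\lambda_{\min}(Q_2)<1 .
\end{equation}
We have $Q_2=\mu I$, and we consider the following state costs.
\begin{assumption}\label{as_cost}
The function $\phi$ is $\cc^2$, and $0\preceq\nabla^2\phi(x)\preceq Q$ for some $Q\succ0$ and all $x$. The matrices $Q$ and $\nabla^2\phi(x)$ commute with $PP^\top$.
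\end{assumption}
Commutation is automatic for the least-squares cost $\phi(x)=\frac L2|x-x_r|^2$, $Q=LI$, with any $P$. It is also automatic for any $\phi$ when $PP^\top$ is a multiple of $I$. Let $u^*$ be the optimal input, put $R=MPP^\top\succeq0$, and define
\begin{equation}\label{mustar}
\mu^*=\sup\ \frac{(e_1-e_0)^\top RQ\,(e_1-e_0)}{|e_0|_M^2-|e_1|_M^2},
\end{equation}
where the supremum is over all admissible curves, with initial point $e_0$ and final point $e_1$. This number depends only on $P$, $\ell$, and $Q$. By Lemma \ref{lem_cone}, it is the least constant such that
\begin{equation}\label{key}
d^\top RQ\,d\le\mu^*D,\qquad\text{where}\quad d=\Lambda e-e,\quad D=|e|_M^2-|\Lambda e|_M^2\ge 0,
\end{equation}
for all $e\in\re^n$ and $\Lambda\in\Sigma$. Our first result shows that any regularization above $\mu^*$ suffices.

\begin{thm}\label{thm_suf}
Let Assumption \ref{as_cost} hold and let $\mu>\mu^*$. Then $(Pu^*,u^*)$ is FxTS for every plant in $\cp(P,\ell)$ in closed loop with \eqref{ctrl}, for all $k>0$, $\xi_1\in(0,1)$, and $\xi_2<0$. A single convex function is a FxTS Lyapunov function for all these systems.
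\end{thm}
\begin{proof}
Assumption \ref{as_plant} is invariant under translation by $(Pu^*,u^*)$, and $\cf(Pu^*,u^*)=0$. We may therefore assume $u^*=0$, $b_2=0$, and $\nabla\phi(0)=0$. Write $z=(x,u)$, $e=x-Pu$, $W=M+RQ/\mu$, and $\bar w=\|W\|$.

\emph{Step 1: construction.} By Assumption \ref{as_cost}, the map $x\mapsto M(x-P\bar u(x))$ has the symmetric Jacobian $M+R\nabla^2\phi(x)/\mu$. It is thus the gradient of a function $E$ with $E(0)=0$, and
\begin{equation}\label{hess}
I\preceq\nabla^2E\preceq W,\qquad Me-\nabla E(x)=-MP(u-\bar u(x)).
\end{equation}
Since $I/\bar w\preceq\nabla^2E^*\preceq I$, the Fenchel gap $H(x,\zeta)=E(x)+E^*(\zeta)-x^\top\zeta$ satisfies
\begin{equation}\label{gap}
\tfrac1{2\bar w}|\zeta-\nabla E(x)|^2\le H(x,\zeta)\le\tfrac12|\zeta-\nabla E(x)|^2 .
\end{equation}
Let $\eps=(1-\mu^*/\mu)/(\bar w+2)$ and $Y(x,\zeta)=E(x)+\eps H(x,\zeta)$. The Hessian form of $Y$ in a direction $(v_1,v_2)$ is at least $|v_1|^2-2\eps v_1^\top v_2+\eps|v_2|^2/\bar w$. As $\eps\bar w\le1$, the function $Y$ is convex. Let $\Pi$ be the orthogonal projection onto $\ker P$, and define
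\[
V_\Lambda(z)=Y(Pu+\Lambda e,\,M\Lambda e)+\eps\big(|e|_M^2-|\Lambda e|_M^2\big)+|\Pi u|^2,\qquad V=\sup_{\Lambda\in\Sigma}V_\Lambda .
\]
The middle term is a nonnegative quadratic form, so each $V_\Lambda$ is convex. Since $\Sigma$ is bounded, $V$ is convex and $V(z)\le c_2|z|^2$. Choosing $\Lambda=I$, and using \eqref{hess}, \eqref{gap}, and $\Pi\bar u(x)=0$, we obtain
\begin{equation}\label{lower}
V(z)\ge E(x)+c\,|u-\bar u(x)|^2\ge c_1|z|^2 .
\end{equation}

\emph{Step 2: the controller direction.} We claim that
\begin{equation}\label{reset}
V(x,\bar u(x))=E(x).
\end{equation}
Let $u=\bar u(x)$, so that $Me=\nabla E(x)$. Fix $\Lambda\in\Sigma$ and let $d,D$ be as in \eqref{key}. Then $Pu+\Lambda e=x+d$, and
\[
E(x+d)-E(x)\le e^\top Md+\tfrac12d^\top Wd=-\tfrac12D+\tfrac1{2\mu}d^\top RQ\,d\le-\tfrac12(1-\mu^*/\mu)D .
\]
Moreover, $M\Lambda e-\nabla E(x+d)=-Jd$, where $J=\mu^{-1}\int_0^1R\nabla^2\phi(x+sd)\,ds$ satisfies $0\preceq J\preceq RQ/\mu$. By \eqref{gap} and \eqref{key},
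\[
H(x+d,M\Lambda e)\le\tfrac12|Jd|^2\le\tfrac{\bar w}2\,d^\top Jd\le\tfrac{\bar w}2D .
\]
The choice of $\eps$ now gives $V_\Lambda(x,\bar u(x))\le E(x)$, which with \eqref{lower} proves \eqref{reset}. For arbitrary $z$, convexity, \eqref{lower}, and \eqref{reset} yield
\[
V'\big(z;(0,\bar u(x)-u)\big)\le E(x)-V(z)\le-c\,|u-\bar u(x)|^2 .
\]
The velocity \eqref{ctrl} is a nonnegative multiple of $\bar u(x)-u$, and therefore
\begin{equation}\label{du}
V'(z;(0,\dot u))\le-c\big(|\cf|^{2-\xi_1}+|\cf|^{2-\xi_2}\big).
\end{equation}

\emph{Step 3: the plant direction.} Let $e\ne0$. By Lemma \ref{lem_cone}, $f(x,u)=\lambda A_Ce$ for some $\lambda>0$ and $\|C\|<1$. Put $e_t=\exp(t\lambda A_C)e$. Since $\Sigma\exp(t\lambda A_C)\subset\Sigma$, we have
\[
V(Pu+e_t,u)\le V(z)+\eps\big(|e_t|_M^2-|e|_M^2\big),\qquad t\ge0 .
\]
Differentiating at $t=0$ and using \eqref{plant} gives
\begin{equation}\label{dx}
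V'(z;(f,0))\le2\eps\,e^\top Mf\le-\eps\big(a|e|^{2p}+b|e|^{2q}\big).
\end{equation}
This also holds for $e=0$, where $f=0$.

\emph{Step 4: conclusion.} By sublinearity, $D^+V=V'(z;\dot z)$ is at most the sum of the right-hand sides of \eqref{du} and \eqref{dx}. Let $r=\max\{|e|,|\cf|\}$. From $|x|\le|\nabla E(x)|=|Me+MP\cf/\mu|$ and $u=\bar u(x)+\cf/\mu$ we get $|z|\le cr$. Put $p'=\max\{p,1-\xi_1/2\}$ and $q'=\min\{q,1-\xi_2/2\}$. A power of $r$ is at most the sum of any lower power and any higher power, so
\[
D^+V\le-c\,(r^{2p'}+r^{2q'})\le-c\,(V^{p'}+V^{q'}).
\]
Thus \eqref{lf} holds. The function $V$ does not depend on $f$, $k$, $\xi_1$, or $\xi_2$.
\end{proof}

Taking a supremum over a semigroup is the classical way to build convex Lyapunov functions for linear differential inclusions \cite{molchanov}. Here the supremum runs over the motions of the plant only, and the controller is handled through the identity \eqref{reset}. In contrast with \cite{tkp,tkpj}, the result is not built as a maximum of separate functions of $x$ and $u$.

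\subsection{A converse result}
The threshold \eqref{mustar} cannot be lowered, even if \eqref{ctrl} is replaced by another first-order optimization algorithm.

\begin{thm}\label{thm_nec}
Let Assumption \ref{as_cost} hold with $\nabla^2\phi\equiv Q$, and let $0<\mu<\mu^*$. Let $g$ be continuous and such that, for each fixed $x$, the point $\bar u(x)$ is globally asymptotically stable for $\dot u=g(x,u)$, as is the case for \eqref{ctrl}. Then, for any $p\in(\frac12,1)$ and $q>1$, there is $f\in\cp(P,\ell)$ with these exponents such that $\dot x=f(x,u)$, $\dot u=g(x,u)$ has a nonconstant periodic solution.
\end{thm}
\begin{proof}
Translate the optimum to the origin and define $W$ as before, so that $\bar u(x)=-P^\top Qx/\mu$ and $x-P\bar u(x)=M^{-1}Wx$. If the input is held at $\bar u(x)$ while the plant moves according to $\Lambda\in\Sigma$, the state $x$ is sent to $T_\Lambda x$, where
\[
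T_\Lambda=I+(\Lambda-I)M^{-1}W .
\]
With $e=M^{-1}Wx$ and $d,D$ as in \eqref{key}, direct computation gives
\begin{equation}\label{adj}
|T_\Lambda x|_W^2-|x|_W^2=\mu^{-1}d^\top RQ\,d-D,\qquad (WT_\Lambda)^\top=WT_{\Lambda^\dagger}.
\end{equation}
Thus $T_{\Lambda^\dagger}$ is the adjoint of $T_\Lambda$ for the inner product defined by $W$.

Since $\mu<\mu^*$, some $\Lambda=\prod_i\exp(t_iA_{C_i})$ has $\|T_\Lambda\|_W>1$. Shrink all $C_i$ continuously to $0$, and then shrink all $t_i$ to small positive values. At the end, $T_\Lambda=I-\tau M^{-1}W$ with $\tau>0$ small. This matrix is self-adjoint with eigenvalues in $(0,1)$, so its norm is less than one. Hence $\|T_\Lambda\|_W=1$ for some $\Lambda\in\Sigma\setminus\{I\}$. Choose $x_0\ne0$ with $T_{\Lambda^\dagger}T_\Lambda x_0=x_0$, and set $x_1=T_\Lambda x_0$ and $u_j=\bar u(x_j)$.

We have $|x_1|_W=|x_0|_W$, so \eqref{adj} gives $d^\top RQ\,d=\mu D>0$ for $d=x_1-x_0$. Therefore $P^\top Qd\ne0$, which implies $x_0\ne x_1$ and $u_0\ne u_1$. Furthermore,
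\[
x_1-Pu_0=\Lambda(x_0-Pu_0),\qquad x_0-Pu_1=\Lambda^\dagger(x_1-Pu_1).
\]
By items 3 and 4 of Lemma \ref{lem_cone},
\begin{equation}\label{cycle}
\text{an admissible curve leads from } x_j-Pu_j \text{ to } x_{1-j}-Pu_j,\qquad j=0,1 .
\end{equation}
Lemma \ref{lem_real} in the Appendix turns these two curves into the required plant.
\end{proof}

The proof uses the known observation that a family of matrices closed under adjoints attains its worst growth rate on products of length two, see \cite{plischke}. Lemma \ref{lem_cone} shows that Assumption \ref{as_plant} produces such a family. The restriction $p>\frac12$ loses nothing, since \eqref{iss} with $\hat u=u$ forces it for every continuous plant.

\section{The Critical Loop Gain for Least-Squares Costs}\label{sec_gain}
We now take $Q=LI$ and compare $\mu^*$ with \eqref{sg}. By Theorems \ref{thm_suf} and \ref{thm_nec}, the loop gain $\ell\|P\|L/\mu$ of a least-squares problem has the critical value
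\[
G^*=\ell\|P\|L/\mu^* .
\]
Let $\sigma_1^2$ and $\sigma_n^2$ be the largest and smallest eigenvalues of $BB^\top$, so that $0\le\sigma_n\le\sigma_1=\|P\|/\ell<1$. For $\sigma\in(0,1)$, put $\delta=\sigma/\sqrt{1-\sigma^2}$ and
\[
G(\sigma)=\frac1\sigma\min_{0<\theta\le\pi}\frac{\sinh\delta\theta}{\cosh\delta\theta-\cos\theta},\qquad
G_0=\min_{0<\theta\le\pi}\frac{\theta}{1-\cos\theta}=1.38005\ldots
\]
The number $2G_0/\pi=0.87856\ldots$ is the constant of Goemans and Williamson \cite{gw}.

\begin{thm}\label{thm_gain}
Let $Q=LI$ and $n\ge2$.
\begin{enumerate}
\item If $\rank P<n$, then $G^*=1$.
\item If $\rank P=n$, then $G^*>1$ and $\frac{\sigma_n}{\sigma_1}G(\sigma_n)\le G^*\le G(\sigma_1)$. In particular, $G^*=G(\|P\|/\ell)$ if $PP^\top$ is a multiple of $I$.
\item We have $G(\sigma)<G_0$ for all $\sigma\in(0,1)$, and $G(\sigma)\to G_0$ as $\sigma\to0$.
\end{enumerate}
\end{thm}
\begin{proof}
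For an admissible curve, let $\zeta_0,\zeta_1$ be the endpoints of $\zeta=Me$, and write $r_j=|\zeta_j|$ and $\Delta=\zeta_1-\zeta_0$. Let $v_1$ be a unit eigenvector of $BB^\top$ for $\sigma_1^2$. We first show that
\begin{equation}\label{two}
\inf\ \sigma_1\frac{r_0^2-r_1^2}{|B^\top\Delta|^2}\ \le\ G^*\ \le\ \inf_{\Delta\parallel v_1}\ \frac{r_0^2-r_1^2}{\sigma_1|\Delta|^2},
\end{equation}
where both infima are over admissible curves. If $\Delta\parallel v_1$, the quotient in \eqref{mustar} equals $L\ell^2\sigma_1^2|\Delta|^2/(r_0^2-r_1^2)$, which gives the upper bound. For the lower bound, let $\mu<\mu^*$ and take the two curves \eqref{cycle}. Along each of them, the quadratic form $x^\top M^2(I+LPP^\top/\mu)x$ changes by $r_1^2-r_0^2+L\ell^2|B^\top\Delta|^2/\mu$. The two changes sum to zero, so one is nonnegative. For that curve, $\sigma_1(r_0^2-r_1^2)/|B^\top\Delta|^2\le\ell\|P\|L/\mu$. Now let $\mu\uparrow\mu^*$.

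The quotient on the left of \eqref{two} is the product of
\begin{equation}\label{factors}
\frac{r_0-r_1}{|B^\top\Delta|}\qquad\text{and}\qquad\frac{\sigma_1(r_0+r_1)}{|B^\top\Delta|}.
\end{equation}
Both factors are at least one, the first by integrating \eqref{length}. Hence $G^*\ge1$.

1) Choose a unit vector $v_0$ with $B^\top v_0=0$, and consider the half ellipse
\[
\zeta(\theta)=\frac{v_1\cos\theta+v_0\sin\theta}{1-\sigma_1\cos\theta},\qquad\theta\in[0,\pi].
\]
On it, $|\zeta|=1+\sigma_1v_1^\top\zeta$ is decreasing, so \eqref{length} holds with equality. By \eqref{radial}, the curve $\exp(-\eps\theta)\zeta(\theta)$ satisfies \eqref{length} strictly for each $\eps>0$. It has $\Delta\parallel v_1$, and as $\eps\to0$ the quotient on the right of \eqref{two} tends to $(r_0-r_1)/(\sigma_1(r_0+r_1))$ with $r_0=1/(1-\sigma_1)$ and $r_1=1/(1+\sigma_1)$. This equals one.

2) Suppose that the infimum on the left of \eqref{two} equals one. Take a minimizing sequence with $r_0=1$ and convergent endpoints. Both factors \eqref{factors} tend to one, so the limiting endpoints satisfy $1-r_1=|B^\top\Delta|=\sigma_1(1+r_1)$. Hence $r_1>0$ and $\zeta_1=-r_1\zeta_0$. All but finitely many of the curves therefore cross the hyperplane orthogonal to their initial point. By \eqref{length}, a limit $w$ of crossing points satisfies
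\[
w\perp\zeta_0,\qquad|w|\ge r_1,\qquad|B^\top(\zeta_0-w)|+|B^\top(w-\zeta_1)|\le1-r_1=|B^\top\Delta| .
\]
Since $B^\top$ is injective, $w$ lies on the segment $[\zeta_0,\zeta_1]$. Thus $w=0$, a contradiction. This proves $G^*>1$.

Next, consider curves with $\frac d{dt}|\zeta|<-\sigma|\dot\zeta|$. Writing $\zeta=r\omega$ with $|\omega|=1$, this condition reads $-\dot r/r>\delta|\dot\omega|$. Two points at an angle $\theta\in[0,\pi]$, with $t=\ln(r_0/r_1)$, are thus joined by such a curve if and only if $t>\delta\theta$. For these points,
\[
\frac{r_0^2-r_1^2}{|\Delta|^2}=\frac{\sinh t}{\cosh t-\cos\theta}.
\]
This expression decreases in $\theta$, and for $\theta=\pi$ it equals $\tanh(t/2)$, which increases in $t$. Its infimum is therefore $\sigma G(\sigma)$. Every admissible curve is of this type with $\sigma=\sigma_n$. Every curve of this type with $\sigma=\sigma_1$ is admissible, and can be rotated so that $\Delta\parallel v_1$. Both bounds now follow from \eqref{two} and $|B^\top\Delta|\le\sigma_1|\Delta|$.

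3) This is Lemma \ref{lem_const} in the Appendix.
\end{proof}

Consequently, the constant $1$ in \eqref{sg} cannot be increased for any $P$ with $\rank P<n$, and in particular for any plant class with fewer inputs than states. For $n\ge2$, there is no $P$ for which it can be raised to $G_0$. The case $n=1$ is different because admissible curves cannot turn, and there \eqref{mustar} gives $\mu^*=L\|P\|^2$.

As an illustration, let $n\ge2$, $P=I$, and $\ell=2$. The class $\cp(I,2)$ contains the plants
\[
\dot x=-\frac{A_1(x-u)}{|x-u|^{\tilde p}}-\frac{A_2(x-u)}{|x-u|^{\tilde q}},\qquad\tilde p\in(0,1),\quad\tilde q<0,
\]
of \cite{tkp} whenever the symmetric matrices $A_i\succ0$ have condition number at most $13$. Indeed, the Kantorovich inequality gives $e^\top A_ie\ge\frac{\sqrt{13}}{7}|e||A_ie|$, so that $h(e,-A_ie)\le-c|e|^2$. For this class, \eqref{sg} requires $\mu>2L$, whereas
\[
\mu^*=2L/G(\tfrac12)\approx1.531\,L .
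\]
Above this value, FxTS holds for every convex $\cc^2$ cost with $\nabla^2\phi\preceq LI$. Below it, every positive definite quadratic cost with $\|Q\|=L$ admits an oscillating plant, since by rotation invariance \eqref{mustar} then depends on $Q$ only through $\|Q\|$.

\begin{remark}\label{rem_single}
For $m=1$ and $n\ge3$, the threshold is $\ell|QP|$ for every quadratic cost with Hessian $Q\succ0$, without any commutation condition. If $QP\parallel P$, then $Q$ commutes with $PP^\top$ and $RQ=LR$ with $L=|QP|/|P|$, so Theorems \ref{thm_suf}--\ref{thm_gain} apply. Otherwise, sufficiency follows from the proof of \cite[Theorem 3]{tkp}, which uses $\|P\|\|Q\|$ only as a bound on $\|P^\top Q\|$. For necessity, let $\mu<\ell|QP|$, translate the optimum to the origin, and put $x_1=-x_0=\mu QP/|QP|^2$. Then $u_0=-u_1=1$, $|x_1|<\ell$, and $P^\top x_1>0$. Since $n\ge3$, we can join $x_0$ to $x_1$ on the sphere $|x|=|x_1|$ by a smooth curve with $P^\top\dot x>0$. On this sphere, $|x-P\hat u|\ge\ell|1-\hat u|$ forces $\hat u>0$, and then $(x-P\hat u)^\top\dot x=-\hat uP^\top\dot x<0$. This curve and its negative give \eqref{cycle}, so Lemma \ref{lem_real} applies.
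\end{remark}

\section{Conclusion}\label{sec_con}
For the plants of \cite{tkp}, an isotropic input penalty, and positive definite quadratic state costs that commute with $PP^\top$, we found the exact amount of regularization needed for fixed-time feedback optimization without timescale separation. For least-squares costs and $n\ge2$, the small-gain condition is sharp precisely when $P$ is not onto, and it never loses a factor as large as $G_0$. We have not decided the boundary case $\mu=\mu^*$. For a general $P$ of rank $n$ our formula is variational, and we do not know whether it depends only on $\sigma_1$ and $\sigma_n$. Anisotropic input penalties, and noncommuting state costs beyond Remark \ref{rem_single}, also remain open.

\section{Appendix}
We use two standard facts about continuous vector fields. First, a globally asymptotically stable equilibrium attracts compact sets uniformly \cite{cls}. Second, suppose that a sequence of vector fields converges locally uniformly, that the initial points converge, and that all solutions of the limit problem exist on $[0,T]$. Then solutions of the approximating problems eventually exist on $[0,T]$, and a subsequence converges uniformly to a solution of the limit problem \cite[Ch. II, Theorem 3.2]{hartman}. We call this the convergence theorem.

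\begin{lemma}\label{lem_real}
Let $x_0\ne x_1$ and $u_0\ne u_1$ satisfy \eqref{cycle}. Let $g$ be continuous, and let $u_j$ be globally asymptotically stable for $\dot u=g(x_j,u)$, $j=0,1$. Then, for any $p\in(\frac12,1)$ and $q>1$, there is $f\in\cp(P,\ell)$ with these exponents such that $\dot x=f(x,u)$, $\dot u=g(x,u)$ has a nonconstant periodic solution.
\end{lemma}
\begin{proof}
We let the plant and the controller move in turns, perturb the resulting motion so that the plant never rests outside its steady states, and then remove the dependence on time. Throughout, $e=x-Pu$ and $f_0(e)=-(|e|^{2p-2}+|e|^{2q-2})e$. This function is continuous with $f_0(0)=0$, because $p>\frac12$.

\emph{Step 1: a time-periodic system.} Let $\gamma_j:[0,1]\to\re^n$ lead from $x_j$ to $x_{1-j}$, with $\gamma_j-Pu_j$ admissible. By Lemma \ref{lem_cone}, $\gamma_j$ is injective. Define a $4$-periodic $\cc^1$ curve $\hat x$ as follows. On $I_j=[2j,2j+1]$, let $\hat x(t)=\gamma_j(s(t))$, where $s$ is $\cc^1$ and strictly increasing from $0$ to $1$, and $\lambda=\dot s$ vanishes at the ends of $I_j$ and at the corners of $\gamma_j$. On $[1,2]$ and $[3,4]$, let $\hat x$ be constant and $\lambda=0$. Put $v(t,x)=\gamma_j'(s(t))+\hat x(t)-x$ on $I_j$, and $v=0$ elsewhere. Then $\lambda v$ is continuous. By compactness, there is $\eta\in(0,|u_0-u_1|/2)$ such that
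\begin{equation}\label{tube}
t\in I_j,\quad|x-\hat x(t)|\le\eta,\quad|u-u_j|\le\eta\qquad\Rightarrow\qquad h(e,v(t,x))\le-c .
\end{equation}
In this tube $v$ is bounded, and hence $|e|$ is bounded away from zero.

Let $\beta\ge0$ be continuous, $4$-periodic, and positive exactly on $(1,2)\cup(3,4)$ within $[0,4]$. Take its integral over each of these intervals so large that, in that time, $\dot u=g(x_j,u)$ carries the closed $\eta$-ball about $u_{1-j}$ into the $\eta/4$-ball about $u_j$, for $j=0,1$. For $\eps\ge0$, consider
\begin{equation}\label{per}
\dot x=\lambda(t)v(t,x)+\eps f_0(e),\qquad\dot u=(\beta(t)+\eps)\,g(x,u).
\end{equation}

\emph{Step 2: a periodic solution.} For $\eps=0$, we have $\frac d{dt}(x-\hat x)=-\lambda(x-\hat x)$, and $u$ is constant on each $I_j$. By the choice of $\beta$ and the convergence theorem, there is $\rho>0$ such that all solutions starting in
\[
Z=\{(x,u):|x-x_0|\le\rho,\ |u-u_0|\le\eta/2\}
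\]
stay strictly inside the tube \eqref{tube} on each $I_j$, and lie in the interior of $Z$ at $t=4$. By the same theorem, this persists for all nearby vector fields. For small $\eps>0$, approximate \eqref{per} by locally Lipschitz fields, apply Brouwer's theorem to their period maps on $Z$, and pass to the limit. We obtain a $4$-periodic solution $z_\eps$ of \eqref{per} that stays in the tube on each $I_j$. Along a sequence $\eps\to0$, it converges uniformly to a periodic solution $z_0$ for $\eps=0$, whose first component must be $\hat x$.

\emph{Step 3: $z_\eps$ is injective on $\re/4\mathbb Z$ for small $\eps$ in this sequence.} On $I_0$ and $I_1$, the curve $z_0$ is injective, with two different constant values of $u$. On $[1,2]$ and $[3,4]$ it has two different constant values of $x$. On each of these last intervals, $u$ never returns to a point it has left, since otherwise a frozen system would have a nonconstant periodic solution. It follows that $z_0(t)=z_0(t')$ only if $z_0$ is constant on an arc, possibly trivial, joining $t$ and $t'$.

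If injectivity failed along a subsequence, the curves $z_\eps$ would thus contain closed loops of positive duration that shrink to a point $(x_*,u_*)$ of $z_0$. Put $e_*=x_*-Pu_*$. Suppose first that $e_*\ne0$. For small $\eps$, we have $e_*^\top Mf_0(e)<0$ on the loop. We also have $e_*^\top Mv<0$ wherever $\lambda>0$, because $e^\top Mv\le h(e,v)\le-c$ there. Hence $e_*^\top Mx$ decreases strictly around a closed loop, which is impossible. Suppose next that $e_*=0$. Then the point is outside the tube, so $x_*=x_j$ and $u_*\ne u_j$ for some $j$. Thus $g(x_*,u_*)\ne0$, and $g(x_*,u_*)^\top u$ increases strictly around the loop, which is again impossible.

\emph{Step 4: the plant.} Fix such an $\eps$. On the simple closed curve $z_\eps$, the quantities $\lambda v$ and $\beta$ are continuous functions of the state. By Tietze's theorem they extend to continuous functions $X$ and $\tilde\beta$ on $\re^{n+m}$, with $\tilde\beta$ nonnegative and bounded. Since $|e|$ is bounded away from zero in the tube, we can multiply $X$ by a cutoff so that it vanishes for small $|e|$, without changing it on the curve. Define
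\[
\tilde X=X-\frac{\max\{0,h(e,X)\}}{(1-\|B\|)|e|^2}\,e,\qquad f=\frac{\tilde X+\eps f_0(e)}{\tilde\beta+\eps},
\]
with $\tilde X=0$ at $e=0$. By \eqref{tube}, $\tilde X=X$ on the curve, and by \eqref{radial}, $h(e,\tilde X)\le0$ everywhere. Hence $f$ is continuous, $f(Pu,u)=0$, and
\[
h(e,f)\le-c\,(|e|^{2p}+|e|^{2q}).
\]
Since $|y|\le2\|M\|^2|e|$ on $\cy(e)$, Lemma \ref{lem_cone} shows that $f$ satisfies \eqref{iss} for some $a,b>0$. On the curve, $(f,g)=\dot z_\eps/(\beta+\eps)$. A reparametrization of $z_\eps$ is therefore a nonconstant periodic solution of the closed loop.
\end{proof}

\begin{lemma}\label{lem_const}
We have $G(\sigma)<G_0$ for all $\sigma\in(0,1)$, and $\lim_{\sigma\to0}G(\sigma)=G_0$.
\end{lemma}
\begin{proof}
The minimizer $\theta_0=2.331\ldots$ in the definition of $G_0$ satisfies $\tan(\theta_0/2)=\theta_0$. With $t=\delta\theta_0$, the half-angle formulas give
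\[
S:=\frac{\cosh t-\cos\theta_0}{(1-\cos\theta_0)\sinh t}=\frac12\coth\frac t2+\frac1{2\theta_0^2}\tanh\frac t2 .
\]
Differentiating $\coth y=1/y+\sum_{i\ge1}2y/(y^2+i^2\pi^2)$ gives $1/\sinh^2y\ge1/y^2-1/3$, that is, $\coth^2y\ge1/y^2+2/3$. Since $\theta_0^2>3$,
\[
S^2\ge\frac1{t^2}+\frac16+\frac1{2\theta_0^2}>\frac1{t^2}+\frac1{\theta_0^2}=\frac1{\sigma^2\theta_0^2}.
\]
Hence $G(\sigma)\le1/\big(\sigma S(1-\cos\theta_0)\big)<\theta_0/(1-\cos\theta_0)=G_0$. Conversely, $\sinh\delta\theta\ge\sigma\theta$ implies
\[
\frac1{G(\sigma)}\le\max_{0<\theta\le\pi}\frac{(1-\cos\theta)+(\cosh\delta\theta-1)}{\theta}\le\frac1{G_0}+\frac{\cosh\delta\pi-1}{\pi},
\]
and the last term tends to zero with $\sigma$.
\end{proof}
\end{document}
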